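# Identifying ReLU State-Space Models without Injectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent model of a dynamical world can be interpreted only if the data determine it, yet real sensors discard most of the state. For example, a single neuron reports one number about a circuit with many degrees of freedom. Identifiability results for deep state-space models commonly exclude this situation by assuming that the state can be decoded from one observation or from a finite window. What a lossy decoder leaves identifiable has therefore remained open. We answer this question for linear Gaussian dynamics and ReLU decoders. We prove that two such models generate the same data exactly when their decoders, and the latent processes that the decoders read, agree up to an orthogonal change of coordinates and the decoder's own symmetries. The decoder may have any depth, any weights and any output dimension, including one. The dynamics may be non-reversible, have hidden states and repeated eigenvalues, and be driven by actions or by noise alone. We require a spectral condition that holds for almost every stable transition matrix and for every stable invertible normal one. The conclusion fails for independent frames, and it fails for quadratic decoders.

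## 1 Introduction

Explaining a time series through a latent state is useful only if the explanation is determined by the data. A standard model lets the state follow linear Gaussian dynamics and produces each observation with a neural network (Gao et al., 2016; Fraccaro et al., 2017). Its dimension, time constants and decoder are then read as properties of the system. Neural recordings show the difficulty with this reading. The circuit may have more degrees of freedom than there are recorded channels, so each observation is compatible with a continuum of states. A different circuit with a different readout might then explain the recording equally well.

Identifiability theory usually removes this difficulty by assumption. Temporal nonlinear ICA takes the mixing to be injective (Hyvärinen & Morioka, 2017; Hälvä et al., 2021). Results for ReLU decoders require injectivity, or a weak form of it that still makes the decoder one-to-one over part of its range (Kivva et al., 2022; Balsells-Rodas et al., 2024; Nejatbakhsh & Wang, 2025). Recent guarantees for world models likewise need each frame to determine the state (Klindt et al., 2026; Zhang et al., 2026; Tolle et al., 2026). Wang et al. (2026) describe their diffeomorphism assumption as their strongest idealization and leave weaker observation maps to future work.

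Temporal context offers a partial remedy. Chen et al. (2024) allow a non-invertible decoder when the state is a function of a finite window of observations. However, if fresh noise enters more directions than the decoder has outputs, no window determines the state. This leads to our question: *can a state-space model be identified when its state can never be decoded?*

We show that it can, for every ReLU decoder. The proof combines two facts. Linear Gaussian dynamics preserve polynomials, so observational equivalence induces a linear map between polynomials in the two latent states. A ReLU network is affine on each of its regions, so this map satisfies polynomial identities on those regions. Such identities hold everywhere, and they force an affine change of coordinates between the decoders. The result is a necessary and sufficient condition for equivalence, with unknown latent dimension and no genericity assumption on the network.

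## 2 Problem Background and Formulation

We consider a stationary system indexed by $n\in\mathbb Z$:

$$
Z_{n+1}=AZ_n+Bu_n+\xi_n,\qquad X_n=CZ_n,\qquad Y_n=f(X_n). \tag{1}
$$

Here $Z_n\in\mathbb R^d$ is the state, $X_n\in\mathbb R^k$ is the part of it that the decoder reads, and $Y_n\in\mathbb R^m$ is the observation. The learner sees $(Y_n,u_n)$ and knows neither $d$ nor $k$.

**Latent dynamics.** The actions $u_n\sim\mathcal N(0,I)$ and the noises $\xi_n\sim\mathcal N(0,\Sigma)$ are all independent. Actions may be absent, and $\Sigma$ may be singular. The matrix $A$ has spectral radius below one. We use whitened coordinates, so that $Z_n\sim\mathcal N(0,I_d)$ and $CC^\top=I_k$.

**Lossy observations.** We impose no relation between $m$ and $k$.

**Assumption 1 (Piecewise-Affine Decoder).** *Up to a null set, $\mathbb R^k$ is a finite union of Borel sets on each of which $f$ is affine. Call an affine function a* piece *of the output $f_j$ if it equals $f_j$ on a set of positive measure. The gradients of the pieces of $f_1,\dots,f_m$ together span $\mathbb R^k$.*

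Every nonconstant ReLU network $F$ of the state has this form. Let the rows of $C$ be an orthonormal basis for the span of its gradients. Since $F$ is Lipschitz, it is constant along $\ker C$, and hence $F=f\circ C$. The assumption also admits discontinuous decoders with spanning gradients, such as linear experts selected by an arbitrary hard gate.

**Identification target.** Two models are *equivalent* if their processes $(Y_n,u_n)$ have the same law. By ergodicity, one infinite trajectory determines this law. Primes denote the second model. We ask whether equivalence forces $k=k'$ and $f'=f\circ Q$ for an orthogonal matrix $Q$, and what it implies about the dynamics. Neither the decoder class nor the dynamics gives this conclusion alone.

**Theorem 1 (Ambiguity of Lossy Decoders).** *In each of the following settings, with $C=I$ and no actions, there are equivalent models whose decoders are not related by any orthogonal map:*

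*(a) $d=2$, $A=A'=0$, and both decoders are scalar ReLU networks;*

*(b) $d=8$, $A=A'=\rho I$ for any $0<\rho<1$, and both decoders are quadratic maps into $\mathbb R^5$.*

**Structure.** In (a), a region of latent space is cut out and moved, which independent frames cannot detect. Temporal dependence might be expected to expose every such change. Part (b) shows that it does not, even for isotropic Ornstein–Uhlenbeck dynamics. The proof is in Appendix B.1.

## 3 Identifying ReLU State-Space Models without Injectivity

We proceed in two stages. The dynamics turn equivalence into a map between polynomials (Section 3.1), and the affine pieces make this map rigid (Section 3.2). We then derive the consequences for the system matrices (Section 3.3).

### 3.1 From Equivalence to a Map between Polynomials

The transition operator of (1) preserves each Hermite degree, and its eigenvalues are products of eigenvalues of $A$. We need each product to determine a degree, possibly a weighted one.

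**Assumption 2 (Spectral Separation).** *The matrix $A$ is invertible. There is an orthogonal decomposition of $\mathbb R^d$ into $A$-invariant blocks, each with a positive weight, with the following property. List the eigenvalues of the blocks as $\lambda_1,\dots,\lambda_d$, and let $\beta_i$ be the weight of the block of $\lambda_i$. Then, for every $\nu\in\mathbb Z^d$,*

$$
\prod_i\lambda_i^{\nu_i}=1\quad\Longrightarrow\quad\sum_i\nu_i\beta_i=0 .
$$

**Why spectral separation is mild.** It holds for three families of stable invertible matrices.

- *Almost every matrix.* Take one block of weight one. For a fixed $A$ and a fixed $\nu$ with $\sum_i\nu_i\ne0$, at most one $t>0$ satisfies $\prod_i(t\lambda_i)^{\nu_i}=1$. The exceptions form a Borel set that meets each ray in countably many points, so they are Lebesgue-null. This condition involves only eigenvalues and is unaffected by whitening.
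- *Every matrix that is normal in whitened coordinates.* Take the eigenspaces of $A^\top A$ as blocks and set $\beta_i=-\log|\lambda_i|$. This covers reversible dynamics and damped rotations, with arbitrary multiplicities.
- *Every matrix whose eigenvalues have a common modulus.* One block again suffices. This covers Jordan blocks.

Let $\mathcal P$ and $\mathcal P'$ be the real polynomials in the two states. A linear map $V:\mathcal P\to\mathcal P'$ is a *bridge* if there is a linear map $V^\dagger:\mathcal P'\to\mathcal P$ such that

$$
\mathbb E\big[\psi(Y_0')\,(Vp)(Z_0')\,q(Z_0')\big]=\mathbb E\big[\psi(Y_0)\,p(Z_0)\,(V^\dagger q)(Z_0)\big] \tag{2}
$$

for all $p\in\mathcal P$, all $q\in\mathcal P'$ and all bounded Borel $\psi$.

**Proposition 1 (Existence of a Bridge).** *If two equivalent models satisfy Assumption 2, there is a bridge between them with $V1=1$.*

This statement holds for arbitrary measurable decoders, including those of Theorem 1(b). A bridge therefore need not come from a change of coordinates. The proof is in Appendix B.2.

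### 3.2 Identifying the Decoder through Its Affine Pieces

Let $\Phi$ be the set of affine bijections $\phi:\mathbb R^{k'}\to\mathbb R^k$ with $f\circ\phi=f'$ almost everywhere. Let $\Gamma$ be the group of affine bijections $g$ of $\mathbb R^k$ with $f\circ g=f$ almost everywhere. Each $g\in\Gamma$ permutes the finitely many pieces, and this permutation determines $g$ because their gradients span. Hence $\Gamma$ is finite. We regard a polynomial $s$ on $\mathbb R^k$ as the element $s(Cz)$ of $\mathcal P$.

**Intuition.** Suppose that $f$ and $f'$ are scalar and that $\ell$ is a piece of $f$. On the region where $f=\ell$, states with equal observations satisfy

$$
\prod_{\ell'}\big(\ell(x)-\ell'(x')\big)=0,
$$

where $\ell'$ ranges over the pieces of $f'$. A bridge inherits this relation on that region. Since it produces polynomials, it inherits the relation everywhere. Relations obtained from different regions can then be imposed at the same time. Thus $k$ independent pieces constrain all $k$ coordinates, although each observation shows only one.

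**Proposition 2 (Rigidity of Bridges).** *Let both decoders satisfy Assumption 1, and let $V$ be a nonzero bridge. Then $\Phi$ is nonempty. Moreover, for every $\phi\in\Phi$, every $\Gamma$-invariant polynomial $s$ on $\mathbb R^k$ and every $p\in\mathcal P$,*

$$
V(sp)=(s\circ\phi)\,Vp .
$$

**Theorem 2 (Identifiability without Injectivity).** *Let two models satisfy Assumptions 1 and 2. They are equivalent if and only if $k=k'$ and there are orthogonal matrices $(Q_n)_{n\in\mathbb Z}$ such that*

$$
f'=f\circ Q_n\ \text{ a.e. for every } n,\qquad (Q_nX_n',u_n')_{n\in\mathbb Z}\overset{d}{=}(X_n,u_n)_{n\in\mathbb Z}.
$$

**Interpretation.** The data determine the dimension $k$ and the whole decoder up to an orthogonal map. They determine the law of the latent input just as an unknown invertible linear readout would, except that each frame may be transformed by a symmetry of the decoder. The statement concerns the model: the realized states generally remain uncertain. The proofs are in Appendices B.3 and B.4.

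**Example 1.** The dependence of $Q_n$ on $n$ cannot be removed. Let $d=1$ and $f(x)=|x|$, with no actions. The models with $A=\rho$ and $A'=-\rho$ are equivalent through $Q_n=(-1)^n$.

**Remark (Observation noise).** Suppose that independent noise of one known law is added to each $Y_n$, and that its characteristic function has no zeros. Dividing characteristic functions recovers the noiseless law, so Theorem 2 applies unchanged. This covers Gaussian noise of known covariance.

### 3.3 Recovering the Dynamics

Once the nonlinearity is identified, the remaining problem is linear.

**Theorem 3 (Recovery of the Dynamics).** *Consider two equivalent models as in Theorem 2.*

*(a) Suppose that the identity is the only orthogonal symmetry of $f$, or that the columns of the matrices $CA^jB$, $j\ge0$, span $\mathbb R^k$. Then $Q_n=Q$ is constant, and for all $j\ge 0$,*

$$
CA^jC^\top=QC'A'^jC'^\top Q^\top,\qquad CA^jB=QC'A'^jB'.
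$$

*(b) Suppose that both decoders read the whole state, with $C=I$ and $C'=I$. Then $d=d'$, $A'=Q_1^\top AQ_0$ and $B'=Q_0^\top B$. Moreover, $A'=Q_0^\top AQ_0$ under either hypothesis of (a), and also whenever $A$ and $A'$ are symmetric positive definite.*

**Interpretation.** In case (a), the only ambiguity beyond $Q$ is the classical choice of a state-space realization for a given Gaussian process (Lindquist & Picci, 2015). Case (b) includes $A=\rho I$, which separates the two decoder classes. Under the same dynamics, ReLU decoders are identifiable and quadratic decoders are not. The proof is in Appendix B.5.

**Example 2.** Consider one output unit,

$$
Y_n=\sum_i c_i\max(0,w_i^\top Z_n+b_i).
$$

Let the $w_i$ be pairwise non-parallel unit vectors that span $\mathbb R^d$. Let every $b_i$ be nonzero, and let the $|c_i|$ be positive and distinct. An orthogonal symmetry preserves the size $|c_i|$ of each gradient jump, so it preserves each kink hyperplane. It then fixes the point $-b_iw_i$ of that hyperplane closest to the origin, and is therefore the identity. Among models that satisfy our assumptions and read their whole state, this single channel determines $d$, and determines $A$, $B$ and the decoder up to one orthogonal map.

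## 4 Conclusion

We have characterized observational equivalence for linear Gaussian state-space models with arbitrary ReLU decoders, under spectral separation. The information discarded in each frame creates no ambiguity about the decoder or its input process beyond orthogonal coordinates and the decoder's symmetries.

There are two main limitations. First, Assumption 2 is imposed on both models. Singular transitions can destroy identifiability by Theorem 1(a), but we do not know whether the null set of invertible non-normal matrices that it excludes contains any counterexample. Second, the results concern the population law. Finite-sample rates and efficient estimators are natural next steps.

## A Related Work

**Piecewise-Affine Latent Models** are the closest earlier work. Kivva et al. (2022) identify a Gaussian mixture behind a weakly injective piecewise-affine decoder. They invert the decoder on one region and extend the resulting identity between densities by analyticity. Balsells-Rodas et al. (2024) and Nejatbakhsh & Wang (2025) treat switching and interventional dynamics with such decoders. We borrow the passage from one region to the whole space and the final appeal to mixture identifiability. Our decoders may be invertible on no region, so we extend an identity between operators instead.

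**Spectral Methods and Realization Theory** supply our first stage. The action of Gaussian dynamics on Hermite polynomials is classical (Janson, 1997), and Klindt et al. (2026) use it to identify fully observed isotropic worlds. Comparing models on their reachable and observable parts goes back to Blackwell & Koopmans (1957) and Kalman (1963). In infinite dimension, this comparison generally yields an unbounded map (Helton, 1974). Proposition 1 shows that, in our setting, the map and its adjoint preserve polynomials.

**Reconstruction from a Scalar Signal** is classical for deterministic systems with generic observations (Takens, 1981), and Garcia et al. (2026) propose a stochastic counterpart. Gross (2020) reconstructs a class of sets on the torus from their indicators along a known random process. We allow unknown dynamics and dimension, and we characterize equivalence for every decoder in our class. The matrices in Theorem 1(b) form a Clifford system in the sense of Ferus et al. (1981). They define the quaternionic Hopf map, and the sign invariant that distinguishes the two systems is classical.

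## B Proofs

Inner products are taken in the real space $L^2$ of the stationary Gaussian law. We use two standard facts. Polynomials are dense in this space. A finite signed measure whose total variation has a finite exponential moment is determined by its moments.

### B.1 Proof of Theorem 1

**Part (a).** Let $h(a,b)=\max(0,\min(a,b))$ and set

$$
f(x)=h(x_1,x_2)+h(-x_1,-x_2),\qquad f'(x)=h(x_1,x_2)+h(-x_1,x_2).
$$

Under a standard Gaussian input, each is distributed as $\min(|x_1|,|x_2|)$ times an independent fair $\{0,1\}$ coin. Frames are independent, so the models are equivalent. The function $f$ is even and $f'$ is not, so $f'\ne f\circ Q$ for every orthogonal $Q$.

**Part (b).** Identify $\mathbb R^8$ with pairs $(a,b)$ of quaternions. Let $J_1,\dots,J_4$ be the maps $(a,b)\mapsto(eb,\bar ea)$ for $e=1,\mathbf i,\mathbf j,\mathbf k$, and let $J_5=J_1J_2J_3J_4$. These five matrices are symmetric, square to $I$ and anticommute pairwise. In particular they are traceless, and $J_1\cdots J_5=I$.

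Set $f_i(z)=z^\top J_iz$ and $f'=-f$. If $f'=f\circ Q$ with $Q$ orthogonal, then $Q^\top J_iQ=-J_i$ for each $i$. Multiplying the five identities gives $I=-I$, a contradiction.

It remains to prove equivalence. On polynomials, the transition operator is $e^{\tau L}$, where $L=\Delta-z\cdot\nabla$ and $\tau=-\log\rho$. With $r=|z|^2$, we have

$$
\begin{gathered}
Lr=16-2r,\qquad Lf_i=-2f_i,\\
|\nabla r|^2=4r,\qquad \nabla r\cdot\nabla f_i=4f_i,\qquad \nabla f_i\cdot\nabla f_j=4r\delta_{ij}.
\end{gathered}
$$

The same identities hold for $f'$. By the chain rule, there is one operator $\mathcal L$ on polynomials in six variables, which does not increase degree, such that $L[p(r,f)]=(\mathcal Lp)(r,f)$ and likewise for $f'$. In both models, a transition therefore replaces $p$ by $e^{\tau\mathcal L}p$, and the stationary expectation of $p$ is $\lim_{t\to\infty}(e^{t\mathcal L}p)(0)$.

By the Markov property, all joint moments of the two observed processes agree. Quadratic forms in Gaussians have a finite exponential moment, so the laws agree. ∎

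### B.2 Proof of Proposition 1

For a bounded Borel $\psi$, let $M_\psi$ be multiplication by $\psi(f(Cz))$. For a polynomial $\chi$ in the action, let

$$
T_\chi v(z)=\mathbb E[\chi(u_0)v(Z_1)\mid Z_0=z],\qquad T=T_1.
$$

Each $T_\chi$ preserves $\mathcal P$ and is bounded on $L^2$ by Cauchy–Schwarz. A *word* $w$ is a finite product of the operators $M_\psi$ and $T_\chi$, possibly empty. We write $w'$ for the same word in the second model. By the Markov property, $\langle1,w1\rangle$ is an expectation of the form $\mathbb E\prod_i\psi_i(Y_i)\chi_i(u_i)$. Equivalence therefore gives

$$
\langle1,w1\rangle=\langle1,w'1\rangle\quad\text{for every word } w. \tag{3}
$$

**Step 1. Projections onto Invariant Subspaces Preserve Polynomials.**

We have

$$
Te^{a^\top z-|a|^2/2}=e^{(A^\top a)^\top z-|A^\top a|^2/2}.
$$

Hence $T$ acts on the Hermite space of degree $n$, identified with the symmetric $n$-tensors, as $(A^\top)^{\otimes n}$. Choose $N$ with $\|A^N\|<1$. The norm of $T^N$ in degree $n$ is at most $\|A^N\|^n$, so $T^N$ is compact.

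Choose orthonormal coordinates adapted to the blocks of Assumption 2, indexed so that coordinate $i$ lies in the block of $\lambda_i$. Let $\mathcal E_\omega$ be the span of the Hermite polynomials whose multi-index $\alpha$ satisfies $\sum_i\alpha_i\beta_i=\omega$. These spaces are finite-dimensional, mutually orthogonal and $T$-invariant, and their algebraic sum is $\mathcal P$. The eigenvalues of $T$ on $\mathcal E_\omega$ are the corresponding products $\prod_i\lambda_i^{\alpha_i}$. By Assumption 2, they are nonzero, and different spaces $\mathcal E_\omega$ have disjoint spectra.

We recall the Riesz theory of a bounded operator $S$ with a compact power. For $\lambda\ne0$, the Riesz projection $\Pi_\lambda(S)$ associated with $\{\lambda,\bar\lambda\}$ is real and has finite rank. Its range is the real generalized eigenspace, which is zero if $\lambda$ is not an eigenvalue. This projection preserves every closed $S$-invariant subspace. Indeed, the resolvent $(\zeta-S)^{-1}$ preserves the complexified subspace for large $|\zeta|$ by the Neumann series. By analyticity it does so on the whole resolvent set, which is connected.

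The orthogonal projection onto $\mathcal E_\omega$ is a finite sum of Riesz projections of $T$, because the spectra are disjoint. It therefore preserves every closed $T$-invariant subspace. Being self-adjoint, it commutes with the orthogonal projection onto that subspace. The latter projection consequently preserves every $\mathcal E_\omega$, and hence $\mathcal P$.

**Step 2. Reduction to the Reachable and Observable Part.**

Define

$$
H=\overline{\operatorname{span}}\{w1\},\qquad H_0=\{v\in H:\langle1,wv\rangle=0\text{ for all }w\},\qquad K=H\ominus H_0.
$$

Let $P_H$ and $P$ be the orthogonal projections onto $H$ and $K$. Both $H$ and $H_0$ are invariant under all words. Each $M_\psi$ is self-adjoint, so $P_H$ and $P$ commute with it. By Step 1, they also preserve every $\mathcal E_\omega$. Thus

$$
P_H\text{ and }P\text{ are bridges from the model to itself.} \tag{4}
$$

Both are nonzero, since $1\in K$.

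For $v\in H$ we have $v-Pv\in H_0$, and therefore

$$
Pwv=PwPv. \tag{5}
$$

It follows that the compression $\bar w=Pw|_K$ is multiplicative in $w$. The vectors $\bar w1=Pw1$ span a dense subspace of $K$. So do the vectors $\bar w^*1$, because an element of $K$ orthogonal to all of them lies in $H_0$.

The compression $\bar T$ has a compact $N$-th power. It preserves the spaces $K\cap\mathcal E_\omega$, whose orthogonal sum is $K$. On $K\cap\mathcal E_\omega$ it is the map induced by $T$ on $(H\cap\mathcal E_\omega)/(H_0\cap\mathcal E_\omega)$. Its spectra on these spaces are thus disjoint and exclude zero, and the same holds for $\bar T^*$. We conclude that, as algebraic sums,

$$
K\cap\mathcal P=\sum_{\lambda\ne0}\operatorname{ran}\Pi_\lambda(\bar T)=\sum_{\lambda\ne0}\operatorname{ran}\Pi_\lambda(\bar T^*). \tag{6}
$$

**Step 3. Matching the Two Reduced Models.**

Apply Steps 1 and 2 to each model separately. In $K\oplus K'$, define

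$$
G=\overline{\operatorname{span}}\{(\bar w1,\bar w'1)\},\qquad G_*=\overline{\operatorname{span}}\{(\bar w^*1,\bar w'^*1)\}.
$$

Multiplicativity gives $\langle\bar w_1^*1,\bar w_21\rangle=\langle1,w_1w_21\rangle$. By (3),

$$
\langle a,b\rangle=\langle a',b'\rangle\quad\text{for all }(a,a')\in G_*,\ (b,b')\in G. \tag{7}
$$

Both $G$ and $G_*$ have dense projections in $K$ and in $K'$. By (7), a pair in either space with one zero component has both components zero. Hence either component determines the other.

The space $G$ is invariant under $\bar T\oplus\bar T'$, and therefore under $\Pi_\lambda(\bar T)\oplus\Pi_\lambda(\bar T')$. A bounded finite-rank operator maps a dense subspace onto its whole range. By (6), every polynomial $b\in K$ is thus the first component of a pair $(b,b')\in G$ in which $b'$ is a polynomial. The same argument with adjoints shows that every polynomial $a'\in K'$ is the second component of a pair $(a,a')\in G_*$ in which $a$ is a polynomial.

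We may therefore define linear maps $V:\mathcal P\to\mathcal P'$ and $V^\dagger:\mathcal P'\to\mathcal P$ by

$$
(Pp,Vp)\in G,\qquad (V^\dagger q,P'q)\in G_* .
$$

**Conclusion.** The pair $(M_\psi Pp,M'_\psi Vp)$ lies in $G$. Equation (7) gives

$$
\langle M'_\psi Vp,q\rangle=\langle M'_\psi Vp,P'q\rangle=\langle M_\psi Pp,V^\dagger q\rangle=\langle M_\psi p,V^\dagger q\rangle,
$$

which is (2). The empty word gives $V1=1$ and $V^\dagger1=1$. For later use, (5) and the invariance of $G$ under $\bar T_\chi\oplus\bar T'_\chi$ also give

$$
VT_\chi p=P'T'_\chi Vp\quad\text{for all } p\in H\cap\mathcal P. \tag{8}
$$

∎

### B.3 Proof of Proposition 2

For a polynomial $R(x,x')=\sum_is_i(x)s_i'(x')$ on $\mathbb R^k\times\mathbb R^{k'}$, define

$$
(R\cdot V)p=\sum_is_i'\,V(s_ip),\qquad (R\cdot V)^\dagger q=\sum_is_i\,V^\dagger(s_i'q).
$$

Applying (2) to $s_ip$ and $s_i'q$ shows that $R\cdot V$ is a bridge. This action is linear in $R$ and satisfies $(R_1R_2)\cdot V=R_1\cdot(R_2\cdot V)$. Taking $\psi=1$ in (2) shows that a bridge vanishes whenever its $\dagger$ vanishes.

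**Step 1. Each Piece Gives a Global Identity.**

Let $\ell$ be a piece of $f_j$, and let $\Lambda_j'$ be the finite set of pieces of $f_j'$. Write

$$
R_\ell(x,x')=\prod_{a\in\Lambda_j'}\big(\ell(x)-a(x')\big)=\sum_n\ell(x)^ne_n(x'),
$$

where the polynomials $e_n$ are the coefficients of $\prod_a(t-a)$ in the variable $t$. At almost every point, $f'_j$ equals one of its pieces. Hence $\sum_n(f_j')^ne_n=0$ almost everywhere.

Apply (2) with the bounded function $\psi_n(y)=y_j^ne^{-y_j^2}$ and with $e_nq$ in place of $q$, and sum over $n$. The left side vanishes, so

$$
\Big\langle p,\ e^{-f_j^2}\sum_nf_j^n\,V^\dagger(e_nq)\Big\rangle=0\quad\text{for all }p\in\mathcal P,\ q\in\mathcal P'.
$$

By density, $\sum_nf_j^nV^\dagger(e_nq)=0$ almost everywhere. The polynomial $\sum_n\ell^nV^\dagger(e_nq)$ therefore vanishes almost everywhere on the set where $f_j(Cz)=\ell(Cz)$. This set has positive measure, so the polynomial is zero. It equals $(R_\ell\cdot V)^\dagger q$, and hence

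$$
R_\ell\cdot V=0. \tag{9}
$$

**Step 2. The Bridge Splits along Affine Maps.**

By Assumption 1, choose pieces $\ell_1,\dots,\ell_k$ with independent gradients, where $\ell_i$ is a piece of $f_{j_i}$. For each $i$, Lagrange interpolation gives the identity of rational functions

$$
1=\sum_{a\in\Lambda'_{j_i}}\ \prod_{b\in\Lambda'_{j_i}\setminus\{a\}}\frac{\ell_i(x)-b(x')}{a(x')-b(x')}.
$$

Clearing denominators yields $D_i(x')=\sum_aN_{i,a}(x,x')$. Here $D_i$ is a nonzero polynomial, and each $(\ell_i-a)N_{i,a}$ is a polynomial multiple of $R_{\ell_i}$.

Put $D=\prod_iD_i$. For $\mathbf a=(a_1,\dots,a_k)\in\prod_i\Lambda'_{j_i}$, define the bridge $W_{\mathbf a}=(\prod_iN_{i,a_i})\cdot V$. By construction and by (9),

$$
D\cdot V=\sum_{\mathbf a}W_{\mathbf a},\qquad W_{\mathbf a}(\ell_ip)=a_i\,W_{\mathbf a}p. \tag{10}
$$

The $\ell_i$ are affine coordinates on $\mathbb R^k$. There is thus a unique affine map $\phi_{\mathbf a}:\mathbb R^{k'}\to\mathbb R^k$ with $\ell_i\circ\phi_{\mathbf a}=a_i$ for all $i$. Every polynomial $s$ on $\mathbb R^k$ is a polynomial in the $\ell_i$, so

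$$
W_{\mathbf a}(sp)=(s\circ\phi_{\mathbf a})\,W_{\mathbf a}p. \tag{11}
$$

**Step 3. Every Nonzero Term Matches the Decoders.**

Suppose that $W=W_{\mathbf a}\ne0$, and write $\phi=\phi_{\mathbf a}$. Choose $p$ such that $q=Wp\ne0$. Apply (2) for $W$ to $sp$ and $q$. By (11),

$$
\mathbb E\big[\theta(\phi(X_0'),Y_0')\,q(Z_0')^2\big]=\mathbb E\big[\theta(X_0,Y_0)\,p(Z_0)\,(W^\dagger q)(Z_0)\big] \tag{12}
$$

whenever $\theta(x,y)=s(x)\psi(y)$ with $s$ polynomial and $\psi$ bounded Borel.

For fixed $\psi$, both sides integrate $s$ against signed measures with finite exponential moments. These measures coincide, so (12) holds for bounded Borel $s$. Product sets determine finite signed measures, so it holds for every bounded Borel $\theta$.

The weight $q(Z_0')^2$ is almost surely positive. First take $\theta=\mathbf 1\{x\in\phi(\mathbb R^{k'})\}$. The left side of (12) is positive, so the image of $\phi$ has positive measure and $\phi$ is onto. Next take $\theta=\mathbf 1\{y\ne f(x)\}$. The right side vanishes, so $f'=f\circ\phi$ almost everywhere.

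Since $\phi$ is onto, preimages of null sets are null. Every piece of $f'$ is therefore a piece of $f$ composed with $\phi$, and its gradient is orthogonal to the kernel of the linear part of $\phi$. These gradients span $\mathbb R^{k'}$, so $\phi$ is injective. Hence $\phi\in\Phi$.

**Conclusion.** Since $V\ne0$ and $D\ne0$, we have $D\cdot V\neq0$. Some $W_{\mathbf a}$ is thus nonzero, and $\Phi\ne\emptyset$. Any two elements of $\Phi$ differ by an element of $\Gamma$. For $\Gamma$-invariant $s$, the polynomial $s'=s\circ\phi$ is consequently the same for all $\phi\in\Phi$. Summing (11) over the nonzero terms of (10) gives $D\,V(sp)=D\,s'\,Vp$. Cancelling $D$ proves the claim. ∎

### B.4 Proof of Theorem 2

If the matrices $Q_n$ exist, then $Y_n'=f(Q_nX_n')$ almost surely, so the models are equivalent. Conversely, suppose that they are equivalent, and let $V$ be the bridge constructed in Appendix B.2. By Proposition 2, there is $\phi\in\Phi$. In particular $k=k'$.

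**Step 1. Invariant Moments Agree.**

Let $s_1,\dots,s_n$ be $\Gamma$-invariant polynomials, and let $\chi_1,\dots,\chi_n$ be polynomials in the action. The polynomials $s_i'=s_i\circ\phi$ are invariant under the symmetry group $\phi^{-1}\Gamma\phi$ of $f'$. Define

$$
b_{n+1}=b_{n+1}'=1,\qquad b_i=s_i\,T_{\chi_i}b_{i+1},\qquad b_i'=s_i'\,T'_{\chi_i}b'_{i+1}.
$$

Apply Proposition 2 to the bridges in (4), in each model. It shows that, on polynomials, $P_H$ commutes with multiplication by $s_i$, while $P_{H'}$ and $P'$ commute with multiplication by $s_i'$. Hence $b_i\in H\cap\mathcal P$ and $b_i'\in H'\cap\mathcal P'$ for all $i$.

We claim that $Vb_i=P'b_i'$. This holds for $i=n+1$. If it holds for $i+1$, then Proposition 2, (8) and (5) give

$$
Vb_i=s_i'\,VT_{\chi_i}b_{i+1}=s_i'\,P'T'_{\chi_i}P'b'_{i+1}=s_i'\,P'T'_{\chi_i}b'_{i+1}=P'b_i'.
$$

Since $V^\dagger1=1$ and $P'1=1$, we obtain $\langle1,b_1\rangle=\langle1,Vb_1\rangle=\langle1,b_1'\rangle$. By the Markov property,

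$$
\mathbb E\prod_{i=1}^ns_i(X_i)\chi_i(u_i)=\mathbb E\prod_{i=1}^ns_i(\phi(X_i'))\chi_i(u_i'). \tag{13}
$$

**Step 2. Two Gaussian Mixtures Coincide.**

Consider the finite Gaussian mixtures

$$
\mu=\frac1{|\Gamma|^n}\sum_{g\in\Gamma^n}\operatorname{Law}\big((g_i(X_i),u_i)_{i=1}^n\big),\qquad
\mu'=\frac1{|\Gamma|^n}\sum_{g\in\Gamma^n}\operatorname{Law}\big((g_i(\phi(X_i')),u_i')_{i=1}^n\big).
$$

Averaging a monomial over $\Gamma^n$ produces a product of the form appearing in (13). Thus $\mu$ and $\mu'$ have the same moments, and they are equal.

Distinct Gaussian laws are linearly independent (Yakowitz & Spragins, 1968), and this includes degenerate laws. To see it, project finitely many of them on a direction in which their pairs of mean and variance remain distinct. The moment generating functions $e^{at+vt^2/2}$ then have different growth as $t\to\infty$.

The component of $\mu'$ indexed by the identity is therefore a component of $\mu$. For some $g\in\Gamma^n$, the maps $Q_i=g_i^{-1}\circ\phi\in\Phi$ satisfy

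$$
(Q_i(X_i'),u_i')_{i=1}^n\overset d=(X_i,u_i)_{i=1}^n.
$$

Each $Q_i$ is affine and preserves $\mathcal N(0,I_k)$, so it is an orthogonal linear map.

**Conclusion.** By stationarity, such matrices exist on every window $\{-n,\dots,n\}$. They lie in the finite set $\Phi$, so a diagonal subsequence is eventually constant at each time index. Its limit is one sequence $(Q_n)_{n\in\mathbb Z}$ that matches all finite-dimensional laws. ∎

### B.5 Proof of Theorem 3

Comparing covariances in Theorem 2 gives, for all $n$ and all $j\ge0$,

$$
CA^jC^\top=Q_{n+j}\,C'A'^jC'^\top Q_n^\top,\qquad CA^jB=Q_n\,C'A'^jB'. \tag{14}
$$

**Part (a).** Each $Q_nQ_0^\top$ is an orthogonal symmetry of $f$, so the first hypothesis gives $Q_n=Q_0$. By (14), $Q_n^\top CA^jB$ does not depend on $n$. The second hypothesis therefore gives the same conclusion. The stated identities are then (14).

**Part (b).** We have $d=k=k'=d'$, and (14) gives $A'=Q_1^\top AQ_0$ and $B'=Q_0^\top B$. Under either hypothesis of (a), $Q_1=Q_0$. If $A$ and $A'$ are symmetric positive definite, then $A'^2=A'^\top A'=Q_0^\top A^2Q_0$. Uniqueness of the positive definite square root gives $A'=Q_0^\top AQ_0$. ∎
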